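# Exponential inequalities for weakly dependent sums with an optimal remainder

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delyon extended three exponential inequalities for martingales to dependent sequences, at the price of a remainder $4q$ built from conditional expectations. For bounded centered time series we replace $q$ by a variational quantity $\kappa\le q$, which can be of smaller order, plus an explicit one-step term. Without some additional term the original statement is false. In the small-scale limit the constant in front of $\kappa$ is $1$, which is sharp. For every prescribed array of bounds on the conditional expectations, $\kappa$ is optimal within a factor $8\pi$. We also obtain Hoeffding and Freedman inequalities, with remainder $\kappa$, for bounded random fields on arbitrary finite index sets.

**Key words:** exponential inequality, weak dependence, mixingale, random fields.

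**AMS Subject Classification:** 60E15, 60G60.

## 1 Introduction

Throughout, $X_1,\dots,X_n$ are bounded centered variables and $S$ is their sum. We look for the smallest correction that makes the exponential inequalities of martingale theory valid for $S$, given only bounds on conditional means.

**Setting.** We use the framework of Delyon [7]. Each $X_k$ is measurable for a σ-field $\mathcal A_k$, by default $\sigma(X_k)$. Put $\mathcal F_I=\bigvee_{i\in I}\mathcal A_i$ and $\mathcal F_k=\mathcal F_{\{1,\dots,k\}}$, with $\mathcal F_\emptyset=\mathcal F_0$ trivial. For each $k$ we are given an enumeration $k_0=k,k_1,\dots,k_{k-1}$ of $\{1,\dots,k\}$, typically by increasing distance from $k$. With $J_{k,r}=\{k_r,\dots,k_{k-1}\}$ and $J_{k,k}=\emptyset$, we assume

$$\|E[X_k|\mathcal F_{J_{k,r}}]\|_\infty\le\gamma_{k,r},\qquad \gamma_{k,0}\ge\gamma_{k,1}\ge\dots\ge\gamma_{k,k}=0. \tag{1}$$

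A *time series* is the case $k_r=k-r$, where $\mathcal F_{J_{k,r}}=\mathcal F_{k-r}$. The general case is called a *random field*. We write

$$[X]=\sum X_k^2,\quad \langle X\rangle=\sum E[X_k^2|\mathcal F_{k-1}],\quad [X_+]=\sum (X_k)_+^2,\quad\langle X_-\rangle=\sum E[(X_k)_-^2|\mathcal F_{k-1}].$$

Theorem 1 of [7] states, for time series, three inequalities such as

$$E\exp\Big(S-\tfrac16[X]-\tfrac13\langle X\rangle\Big)\le e^{4q},\qquad q=\sum_k\sum_{r=1}^{k-1}\gamma_{k_r,0}\,\gamma_{k,r}.$$

**The new remainder.** Consider vectors $u_1,\dots,u_n\in\mathbb R_+^n$, with $u_k$ supported on $\{1,\dots,k\}$, such that

$$\sum_{j\in J_{k,r}}u_k(j)^2\le\gamma_{k,r}^2,\qquad 0\le r<k. \tag{2}$$

Define

$$\kappa=\max_u\sum_{l<k}\langle u_l,u_k\rangle,\qquad V=\sum_k\gamma_{k,0}^2+2\kappa,\qquad \delta=\frac12\sum_k\gamma_{k,1}^2 .$$

Thus $\kappa$ is the largest sum of covariances of linear forms $\sum_j u_k(j)\xi_j$ in a white noise $\xi$ that obey the $L^2$ analogue of (1).

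We show that $4q$ can be replaced by $\kappa+\delta$, with an extra factor between $1$ and $2$ in the Bennett-type inequality. For time series $\kappa\le q$, and the gain can be a power of $n$. If $\gamma_{k,r}=(r+1)^{-3/4}$ for $r<k$, then $q$ has order $n^{5/4}$ while $\kappa+\delta=O(n)$. No further gain in order is possible for $\kappa$, whatever the array $\gamma$ (Proposition 8).

For random fields, [7] has to replace $\langle X\rangle$ by $\sum\|E[X_k^2|\mathcal F_{k-1}]\|_\infty$. Theorem 5 keeps $\langle X\rangle$ itself.

**Earlier work.** The remainders of Rio [11], Dedecker [5] and Delyon [7], when evaluated under (1), are linear in the tail of $\gamma$.

For stationary sequences, Peligrad, Utev and Wu [10] proved a maximal Hoeffding inequality with variance proxy $n(\|X_1\|_\infty+80\sum_{j\le n} j^{-3/2}\|E[S_j|\mathcal F_0]\|_\infty)^2$, where $S_j$ are the partial sums of the two-sided sequence; see also [6]. This gives the right order in the example above, but it involves no quadratic variation and its constant is not sharp. It also exploits cancellations inside $E[S_j|\mathcal F_0]$ and controls the running maximum, which we do not.

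Blanchard, Carpentier and Zadorozhnyi [3] treat rectangles of $\mathbb Z^d$. For conditional means decaying like $r^{-\alpha}$ they obtain the right order when $\alpha\ne d/2$. At $\alpha=d/2$ they obtain the sub-Gaussian norm $\sqrt n(\log n)^{d/2+1}$ on cubes. When one conditions on all sites at distance at least $r$, both results apply. Ours then gives $\sqrt n\log n$, and it identifies the exact summability condition (Section 3). For general graphs, Janson [8] treats finite-range dependence, and Abélès, Clerico and Neu [1] allow a decay but use it at a single distance.

Our weights descend from McLeish's $L^2$ inequality for mixingales [9]. Averaging over random subsets is in the spirit of [8], and deriving a Hölder inequality from an entropy inequality is a classical device [4]. The new ingredients are the Hölder inequality of Lemma 3 and the iterated Hoeffding lemma, Lemma 4.

Section 2 contains the exponential and deviation bounds. Section 3 evaluates $\kappa$ and proves the optimality statements. Two elementary inequalities are left to the Appendix.

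## 2 Exponential bounds

### 2.1 Time series

Let $\varphi(x)=(e^x-1-x)/x^2=\int_0^1(1-s)e^{sx}ds$. This is an increasing function on $\mathbb R$, with $\varphi(0)=1/2$.

**Theorem 1.** *Let $X$ be a time series satisfying (1), and let $m=\max_k\operatorname{ess\,sup}X_k$. Then*

$$E\exp\big(S-\varphi(m)\langle X\rangle\big)\le \exp\big(\min(2\varphi(m),2)\,(\kappa+\delta)\big), \tag{3}$$

$$E\exp\big(S-\tfrac12[X_+]-\tfrac12\langle X_-\rangle\big)\le e^{\kappa+\delta}, \tag{4}$$

$$E\exp\big(S-\tfrac16[X]-\tfrac13\langle X\rangle\big)\le e^{\kappa+\delta}. \tag{5}$$

*Moreover $\kappa\le q$. If $\gamma_{k,0}$ is nonincreasing in $k$, for instance constant, then $\delta\le\min(\kappa,q/2)$.*

**Remark.** In the last case the exponents are at most $3q$, $3q/2$ and $3q/2$, against $4q$ in [7].

In general some term like $\delta$ is needed, because Theorem 1 of [7] fails as printed. Let $Z$ equal $1$ or $-2$ with probabilities $2/3$ and $1/3$. Take $X_1=\varepsilon tZ$ and $X_2=tZ$, with the natural filtration. As $\varepsilon\to0$ we have $q\to0$, while the left sides of (3), (4), (5) tend to

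$$1+\tfrac13t^3+O(t^4),\qquad 1+\tfrac23t^3+O(t^4),\qquad 1+\tfrac23t^3+O(t^4).$$

The gap in [7] is that the term $r_1$, bounded by $\|X_n\|_\infty\|E[X_n|\mathcal F_{n-1}]\|_\infty$, is absorbed in a sum containing $\|X_{n-1}\|_\infty$ instead of $\|X_n\|_\infty$.

The proof rests on three lemmas, all valid for random fields. Call an array of weights $a_{k,r}>0$, $0\le r<k\le n$, *admissible* if it is nonincreasing in $r$ and

$$\sum_{(k,r):\,k_r=j}a_{k,r}\le1\qquad\text{for every } j. \tag{6}$$

**Lemma 2.** *With the infimum taken over admissible weights,*

$$V=\inf_a\sum_kC_k(a),\qquad C_k(a)=\sum_{r=0}^{k-1}\frac{\gamma_{k,r}^2-\gamma_{k,r+1}^2}{a_{k,r}}.$$

*Proof.* In (2) we may increase $u_k(k)$ until $|u_k|=\gamma_{k,0}$, and this decreases no inner product. Hence $V=\max_u|\sum_k u_k|^2$.

The arrays $v_{k,r}=u_k(k_r)^2$ form a compact convex set. The positive arrays $b$ satisfying (6), monotone or not, form a convex set. The continuous function $\Phi(v,b)=\sum v_{k,r}/b_{k,r}$ is linear in $v$ and convex in $b$. By Cauchy–Schwarz for each $j$, we have $\inf_b\Phi(v,b)=|\sum u_k|^2$. The minimax theorem [12] therefore gives $V=\inf_b\max_v\Phi(v,b)$.

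For admissible $a$, summation by parts and (2) give $\Phi(v,a)\le\sum C_k(a)$. So $V\le\sum C_k(a)$.

Conversely, given $b$, the weights $a_{k,r}=\min_{s\le r}b_{k,s}$ are admissible. Build $v$ by placing, for each $(k,r)$, the mass $\gamma_{k,r}^2-\gamma_{k,r+1}^2$ at an index $(k,s)$, $s\le r$, where this minimum is attained. Then (2) holds and $\Phi(v,b)=\sum C_k(a)$. □

Consider σ-fields $\mathcal G_0\supset\dots\supset\mathcal G_k$, with $\mathcal G_k$ trivial, and numbers $0<w_0\le\dots\le w_{k-1}$. For a bounded $\mathcal G_0$-measurable $f$, set

$$f^{(0)}=f,\qquad f^{(r+1)}=\frac1{w_r}\log E\big[e^{w_rf^{(r)}}\big|\mathcal G_{r+1}\big],\qquad N(f)=f^{(k)}.$$

The functional $N$ is nondecreasing and commutes with adding constants. It is convex by the conditional Hölder inequality. For admissible $a$ and $k\in I\subset\{1,\dots,k\}$, let $N_{k,I}$ be this functional with $\mathcal G_r=\mathcal F_{I\cap J_{k,r}}$ and $w_r=1/a_{k,r}$.

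**Lemma 3.** *If each $f_k$ is bounded and $\mathcal A_k$-measurable, then*

$$\log E\exp\sum_kf_k\le\sum_k\max_I N_{k,I}(f_k).$$

*For a time series only $I=\{1,\dots,k\}$ is needed, and $f_k$ may be $\mathcal F_k$-measurable.*

*Proof.* Let $Q$ be the probability with density $D$ proportional to $\exp\sum f_k$. Put $D_I=E[D|\mathcal F_I]$ and $H(I)=E_Q\log D_I$. Then $H(\emptyset)=0$ and

$$\log E\exp\sum f_k=\sum E_Qf_k-H(\{1,\dots,n\}). \tag{7}$$

Let $J\subset I$, let $f$ be bounded and $\mathcal F_I$-measurable, and put $f'=w^{-1}\log E[e^{wf}|\mathcal F_J]$ with $w>0$. Then

$$E_Q\big[e^{w(f-f')}D_J/D_I\big]=E\big[e^{w(f-f')}D_J\big]=1 .$$

Jensen's inequality yields $E_Q(f-f')\le (H(I)-H(J))/w$. Taking $f=0$ shows that $H$ is nondecreasing. Iterating the inequality gives, for $k\in I\subset\{1,\dots,k\}$,

$$E_Qf_k\le N_{k,I}(f_k)+\sum_{r=0}^{k-1}a_{k,r}h_{k,r}(I),\qquad h_{k,r}(I)=H(I\cap J_{k,r})-H(I\cap J_{k,r+1}). \tag{8}$$

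On an auxiliary space $(\Omega',P')$ we now construct, backwards, random sets $I_k\subset\{1,\dots,k\}$. Start from $I_n=\{1,\dots,n\}$. Suppose that $I_k$ is constructed and that $\pi_k=P'(k\in I_k)\ge a_{k,0}$. Draw $R_k\in\{0,\dots,k\}$, independently of the previous draws, with

$$P'(R_k>r)=a_{k,r}/\pi_k,\qquad 0\le r<k .$$

Set $I_{k-1}=I_k\cap J_{k,\max(R_k,1)}$ if $k\in I_k$, and $I_{k-1}=I_k$ otherwise.

An index $j=k_r$, $r\ge1$, can be removed at step $k$ only if $k\in I_k$ and $R_k>r$. This event has probability $a_{k,r}$. By (6), $\pi_j\ge a_{j,0}$ when step $j$ is reached, so the construction can be continued down to $I_0=\emptyset$.

Since $H$ is nondecreasing,

$$H(I_k)-H(I_{k-1})\ge 1_{k\in I_k}\sum_{r<R_k}h_{k,r}(I_k).$$

Taking expectations and summing over $k$ gives

$$H(\{1,\dots,n\})\ge\sum_k E'\Big[\sum_ra_{k,r}h_{k,r}(I_k)\,\Big|\,k\in I_k\Big].$$

Average (8) over the law of $I_k$ given $k\in I_k$, sum over $k$, and use (7). This proves the inequality.

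For a time series we may take $\mathcal A_k=\mathcal F_k$. Each $I_k$ is then an initial segment, so $k\in I_k$ forces $I_k=\{1,\dots,k\}$. □

Put $L(w,b)=w^{-1}\log\cosh(wb)$ for $b\ge0$. We have $\partial_wL=w^{-2}\int_0^{wb}s\cosh^{-2}(s)\,ds\le b^2/2$. Hence

$$L(w,b)\le wb^2/2,\qquad L(w',b)-L(w,b)\le(w'-w)b^2/2\quad(w'\ge w). \tag{9}$$

**Lemma 4.** *Let $X$ be $\mathcal G_0$-measurable, with $|E[X|\mathcal G_r]|\le\gamma_r$ and $\gamma_0\ge\dots\ge\gamma_k=0$. Put*

$$C=\sum_{r<k}w_r(\gamma_r^2-\gamma_{r+1}^2)=w_0\gamma_0^2+\sum_{r=1}^{k-1}(w_r-w_{r-1})\gamma_r^2 .$$

*If $e^{w_0F}$ is convex on $[-\gamma_0,\gamma_0]$ and $F(\pm\gamma_0)=c\pm\beta\gamma_0$ with $\beta\ge0$, then*

$$N(F(X))\le c+L(w_0,\beta\gamma_0)+\frac{\beta^2}2\,(C-w_0\gamma_0^2).$$

*In particular $N(X)\le C/2$.*

*Proof.* We use induction on $k$, and may assume $\gamma_0>0$. Let $b=\beta\gamma_0$. Bounding a convex function by its chord gives $F\le F_1$, where

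$$e^{w_0F_1(x)}=e^{w_0c}\Big(\cosh w_0b+\frac x{\gamma_0}\sinh w_0b\Big).$$

The right side is affine in $x$, so $(F(X))^{(1)}\le F_1(E[X|\mathcal G_1])$. If $\gamma_1=0$, which includes the case $k=1$, this bound equals $F_1(0)=c+L(w_0,b)$ and we are done.

Otherwise write $F_1(\pm\gamma_1)=c_1\pm b_1$, with $b_1\ge0$. Since $e^{w_0F_1}$ is affine and $\tanh$ is concave on $\mathbb R_+$,

$$c_1+L(w_0,b_1)=c+L(w_0,b),\qquad \tanh w_0b_1=\frac{\gamma_1}{\gamma_0}\tanh w_0b\le\tanh(w_0\beta\gamma_1).$$

Thus $b_1\le\beta\gamma_1$. The function $e^{w_1F_1}$ is convex because $w_1\ge w_0$. The induction hypothesis, applied to $F_1$ and $E[X|\mathcal G_1]$, gives

$$N(F(X))\le c_1+L(w_1,b_1)+\frac{\beta^2}2\sum_{r\ge2}(w_r-w_{r-1})\gamma_r^2 .$$

By (9), $L(w_1,b_1)\le L(w_0,b_1)+(w_1-w_0)\beta^2\gamma_1^2/2$, which completes the induction. The last assertion is the case $F(x)=x$. □

*Proof of Theorem 1.* Fix admissible weights and an index $k$. Write $X=X_k$, $\gamma_r=\gamma_{k,r}$, $N=N_{k,\{1,\dots,k\}}$ and $w=1/a_{k,0}\ge1$. Let $g=E[X|\mathcal G_1]$, where $\mathcal G_1=\mathcal F_{k-1}$. Set

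$$C'=C_k(a)-w(\gamma_0^2-\gamma_1^2),\qquad \Delta_k=(w-1)(\gamma_0^2-\gamma_1^2)+C'.$$

By Lemma 2, $\inf_a\sum_k\Delta_k=2(\kappa+\delta)$. By Lemma 4, $N(X)\le C_k(a)/2$. The same lemma, applied to the chain starting at $\mathcal G_1$, gives $N(g)\le C'/2$. (For $k=1$, both $g$ and $C'$ vanish.)

Suppose that a bounded $\mathcal G_0$-measurable $B$ satisfies

$$E\big[e^{wX-w^2B}\big|\mathcal G_1\big]\le e^{wg}. \tag{10}$$

Then $N(X-wB)\le N(g)$. For $0\le\eta\le1$ we have

$$X-\eta B=\frac\eta w(X-wB)+\Big(1-\frac\eta w\Big)X,$$

so the convexity of $N$ gives

$$N(X-\eta B)\le\tfrac12\big((w-\eta)(\gamma_0^2-\gamma_1^2)+C'\big). \tag{11}$$

*Inequalities (4) and (5).* Let $(\theta,\psi)$ be $(x_+^2/2,\,x_-^2/2)$ or $(x^2/6,\,x^2/3)$. Proposition 10(i), applied to $wX$, shows that $B=\theta(X)+E[\psi(X)|\mathcal G_1]$ satisfies (10). Then (11) with $\eta=1$ reads $N(X-B)\le\Delta_k/2$. Apply Lemma 3 and take the infimum over $a$.

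*Inequality (3).* Put $\sigma^2=E[X^2|\mathcal G_1]$. Since $e^x\le1+x+\varphi(wm)x^2$ for $x\le wm$, the variable $B=\varphi(wm)\sigma^2$ satisfies (10). Take $\eta=\varphi(m)/\varphi(wm)$. By (11), Proposition 10(ii) and $2\varphi(m)\ge1$,

$$N(X-\varphi(m)\sigma^2)\le\varphi(m)\Delta_k .$$

For a second bound, let $K(s)=\log E[e^{sX}|\mathcal G_1]$. We have $K''\le\gamma_0^2$ and $K(0)=0$, so $K(s)/s-s\gamma_0^2/2$ is nonincreasing on $s>0$. Therefore

$$K(w)/w\le K(1)+\tfrac12(w-1)\gamma_0^2\le g+\varphi(m)\sigma^2+\tfrac12(w-1)\gamma_0^2 .$$

As $C'\ge w\gamma_1^2$, it follows that

$$N(X-\varphi(m)\sigma^2)\le\tfrac12\big((w-1)\gamma_0^2+C'\big)\le\Delta_k .$$

Each of the two bounds, combined with Lemma 3, gives one term of the minimum in (3).

*Comparison with $q$.* For $l<k$, the vector $u_l$ is supported on $J_{k,k-l}$. Hence $\langle u_l,u_k\rangle\le\gamma_{l,0}\gamma_{k,k-l}$, and $\kappa\le q$.

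If $\gamma_{k,0}$ is nonincreasing, then $\gamma_{k,1}^2\le\gamma_{k-1,0}\gamma_{k,1}$ for $k\ge2$, so $\delta\le q/2$. The choice $u_k(k)=\gamma_{k,0}/\sqrt2$, $u_k(k-1)=\gamma_{k,1}/\sqrt2$, with all other entries zero, then shows that $\kappa\ge\delta$. □

**Remark.** The proof of (4) and (5) works for any pair $\theta,\psi$ that is positively homogeneous of degree two and satisfies $e^{x-\theta(x)}\le1+x+\psi(x)$. This covers the family of Bercu and Touati [2].

### 2.2 Random fields

The next theorem holds for arbitrary enumerations and has no term $\delta$. In exchange, its last three bounds use a two-sided bound on the variables.

**Theorem 5.** *Assume (1) and let $M=\max_k\gamma_{k,0}$. Then*

$$Ee^S\le e^{V/2}, \tag{12}$$

$$E\prod_k(1+X_k)\le\exp\frac{\kappa}{1-M^2}\qquad(M<1), \tag{13}$$

$$E\exp\Big(S-\frac{[X]+2\kappa}{2(1-M)}\Big)\le1\qquad(M<1), \tag{14}$$

$$E\exp\Big(S-\frac{\langle X\rangle+2\kappa}{2(1-2M)}\Big)\le1\qquad(M<1/2). \tag{15}$$

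**Remark.** Outside the time series case, $\kappa$ and $q$ are not comparable. The constant $q$ can be smaller when many variables depend on a single one.

*Proof.* For every $I$, (1) implies $|E[X_k|\mathcal F_{I\cap J_{k,r}}]|\le\gamma_{k,r}$. So Lemma 4 applies to each $N_{k,I}$, and (12) follows from Lemmas 3 and 2.

For (13), take $F(x)=\log(1+x)$ and assume $\gamma_{k,0}>0$, the other case being trivial. The function $e^{w_0F}$ is convex because $w_0\ge1$. Here $b=\beta\gamma_{k,0}=\operatorname{artanh}\gamma_{k,0}$ and $c+L(1,b)=0$. Moreover

$$\beta^2\le\sinh^2(b)/\gamma_{k,0}^2\le1/(1-M^2).$$

Lemma 4 and (9) give

$$N_{k,I}(\log(1+X_k))\le\frac{C_k(a)-\gamma_{k,0}^2}{2(1-M^2)},$$

and we conclude with Lemmas 3 and 2.

Inequality (14) follows from (13), since $\log(1+x)\ge x-x^2/(2(1-M))$ for $|x|\le M$.

For (15), assume $M>0$. Put $\varepsilon=M/2$, $t=1/(1-\varepsilon)$ and $\mu=1/(\varepsilon(2-3M))$. Then $tM<1$ and $\mu M^2<2$. Set

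$$T_1=tS-\frac{t^2([X]+2\kappa)}{2(1-tM)},\qquad T_2=\mu[X]-\frac{\mu\langle X\rangle}{1-\mu M^2/2}.$$

We have $Ee^{T_1}\le1$ by (14) applied to $tX$. We have $Ee^{T_2}\le1$ by successive conditioning, because $e^z\le1+z/(1-z/2)$ on $[0,2)$. Finally

$$(1-\varepsilon)T_1+\varepsilon T_2=S-\frac{2\kappa}{2-3M}-\frac{\langle X\rangle}{2-4M},$$

and Hölder's inequality gives (15). □

### 2.3 Deviation bounds

**Theorem 6.** *Assume (1) and let $A,y>0$. For a time series, with $z=y+2\kappa+2\delta$,*

$$P(S\ge A,\ \langle X\rangle\le y)\le\exp\Big(-\frac{A^2}{2z+2Am/3}\Big),$$

$$P\big(S\ge A,\ [X_+]+\langle X_-\rangle\le y\big)\le e^{-A^2/(2z)},\qquad P\big(S\ge A,\ [X]+2\langle X\rangle\le3y\big)\le e^{-A^2/(2z)}.$$

*For a random field with $V>0$ and $z=y+2\kappa$, we have $P(S\ge A)\le e^{-A^2/(2V)}$ and*

$$P(S\ge A,\ [X]\le y)\le\exp\Big(-\frac{A^2}{2z+2AM}\Big),\qquad P(S\ge A,\ \langle X\rangle\le y)\le\exp\Big(-\frac{A^2}{2z+4AM}\Big).$$

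*Proof.* Apply Theorems 1 and 5 to $tX$, which multiplies $\kappa$ and $\delta$ by $t^2$. Use also $\varphi(x)\le1/(2(1-x/3))$ on $[0,3)$. By Markov's inequality, each probability is at most

$$\exp\Big(-tA+\frac{t^2z}{2(1-ct)}\Big),\qquad 0<ct<1\ \text{ or }\ c=0,$$

with $c$ equal to $m/3$, $0$, $M$ or $2M$, and with $z=V$ for $P(S\ge A)$. Choose $t=A/(z+cA)$. □

## 3 Evaluation of the remainder

### 3.1 Decay with the distance

Let $\operatorname{dist}$ be an integer-valued distance on the indices, with diameter $R$. Suppose that balls of radius $r$ contain at most $\nu(r)$ indices, where $\nu$ is nondecreasing and $\nu(-1)=0$. Enumerate by increasing distance from $k$.

**Proposition 7.** *Suppose that, for a nonincreasing function $\gamma$, numbers $c_k\ge0$, and all $k$ and $r\ge0$,*

$$\big\|E[X_k|\mathcal F_{\{j\le k:\ \operatorname{dist}(j,k)\ge r\}}]\big\|_\infty\le c_k\gamma(r).$$

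*Then (1) holds with $\gamma_{k,r}=c_k\gamma(\operatorname{dist}(k,k_r))$ for $r<k$, and*

$$V\le4\Gamma^2\sum_kc_k^2,\qquad \Gamma=\sum_{r=0}^R\gamma(r)\big(\sqrt{\nu(r)}-\sqrt{\nu(r-1)}\big).$$

*Proof.* The first assertion follows from the tower property. By approximation we may assume $\gamma>0$ on $[0,R]$, and we set $\gamma(R+1)=0$. Take

$$a_{k,r}=\alpha(\operatorname{dist}(k,k_r)),\qquad \alpha(s)=\frac{\gamma(s)}{2\Gamma\sqrt{\nu(s)}} .$$

The function $\alpha$ is nonincreasing. Summation by parts bounds the sum in (6) by $\sum_s\alpha(s)(\nu(s)-\nu(s-1))\le1$. Also

$$C_k(a)\le c_k^2\sum_s\frac{\gamma(s)^2-\gamma(s+1)^2}{\alpha(s)}\le4c_k^2\,\Gamma\sum_s(\gamma(s)-\gamma(s+1))\sqrt{\nu(s)}=4c_k^2\Gamma^2 .$$

Lemma 2 concludes. □

On any finite subset of $\mathbb Z^d$ with the sup distance, $\nu(r)=(2r+1)^d$. Hence $V=O(\sum c_k^2)$ as soon as

$$\sum_{r\ge1}r^{d/2-1}\gamma(r)<\infty. \tag{16}$$

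The corresponding condition for $q$ is $\sum r^{d-1}\gamma(r)<\infty$. The rates announced in the introduction follow from this proposition.

### 3.2 Lower bounds

Applied to $tX$, the left sides of (3), (4), (5) and (13) all equal

$$1+t^2\sum_{l<k}E[X_lX_k]+O(t^3).$$

Any remainder that scales like $t^2$ must therefore be at least $\sum_{l<k}E[X_lX_k]$. By (13), this sum is at most $\kappa$.

Consider the stationary symmetric Markov chain on $\{-1,1\}$ with correlation $\rho\in(0,1)$, and $\gamma_{k,r}=\rho^r$ for $r<k$. The sum of covariances equals $q$, so $\kappa=q$ and $V=E[S^2]$. Also $\delta\le\rho\kappa/2$. Letting $t\to0$, and then $\rho\to0$ in the case of Theorem 1, we see that none of the exponents in (3)–(5), (12), (13) can be multiplied by a constant smaller than $1$.

The next result concerns all arrays.

**Proposition 8.** *For every array $\gamma$ as in (1), there is a centered time series satisfying (1) with*

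$$\sum_{l<k}E[X_lX_k]\ge\frac\kappa{8\pi}.$$

*In particular, whenever $\gamma_{k,0}$ is nonincreasing in $k$, the remainder $\kappa+\delta$ is within a factor $16\pi$ of the best quadratically scaling remainder that depends only on $\gamma$.*

*Proof.* Let $u$ attain $\kappa$. Let $\xi$ be a standard Gaussian vector and $\mathcal F_k=\sigma(\xi_1,\dots,\xi_k)$. For $i\in\mathbb Z$, let $u_{k,i}$ be the restriction of $u_k$ to $\{k-r:\ 2^{i-1}<\gamma_{k,r}\le2^i\}$. By (2), $u_k=\sum_iu_{k,i}$ and $|u_{k,i}|\le2^i$. Put

$$X_k=\frac14\sum_i|u_{k,i}|\operatorname{sign}\langle u_{k,i},\xi\rangle .$$

The terms with $2^{i-1}\ge\gamma_{k,r}$ are centered and independent of $\mathcal F_{k-r}$. The other terms have total size at most $\frac14\sum_{2^i<2\gamma_{k,r}}2^i\le\gamma_{k,r}$. So (1) holds.

The signs of two centered Gaussian variables with correlation $\rho\ge0$ have covariance $\frac2\pi\arcsin\rho\ge\frac2\pi\rho$. Hence $E[X_lX_k]\ge\langle u_l,u_k\rangle/(8\pi)$. The last assertion follows from $\delta\le\kappa$. □

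Finally, (16) cannot be weakened, even if one conditions on distant sites in all directions. The example is hierarchical, in the manner of Dyson's model.

**Proposition 9.** *Let $\gamma$ be nonincreasing, with $\gamma(0)=1$, and suppose that (16) fails. There are boxes $\Lambda_p\subset\mathbb Z^d$ of $2^p$ sites, carrying centered $\pm1$-valued fields, such that*

$$\big|E[X_x|X_y,\ y\in\Lambda_p,\ |y-x|_\infty\ge r]\big|\le\gamma(r)\quad\text{for all }x,r,\qquad 2^{-p}E[S^2]\to\infty .$$

*Proof.* Put $g_\ell=\min\big(2^{-\ell/2},\gamma(2^{\lfloor\ell/d\rfloor+1})\big)$ and $d_\ell=g_\ell-g_{\ell+1}$. By condensation, $\sum2^{\ell/2}g_\ell=\infty$. Since $g_\ell=\sum_{i\ge\ell}d_i$, we also have $\sum2^{\ell/2}d_\ell=\infty$.

*Construction.* Let $\Lambda_0$ be a point and $\mu_0$ the law of a fair sign. Let $\Lambda_{\ell+1}$ consist of two adjacent copies of $\Lambda_\ell$, the direction of doubling changing cyclically. Under $\mu_\ell$ write $s_\ell^2=E[S^2]$ and $Z=S/s_\ell$. With primes denoting the two halves, define

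$$\mu_{\ell+1}=(1+\varepsilon_\ell\tanh Z'\tanh Z'')\,\mu_\ell\otimes\mu_\ell,\qquad\varepsilon_\ell=\frac{2^\ell d_\ell}{26\,s_\ell}.$$

By induction, these are probability measures invariant under a global change of sign, and

$$s_{\ell+1}^2=2s_\ell^2\big(1+\varepsilon_\ell E[Z\tanh Z]^2\big),\qquad s_\ell^2\ge2^\ell,\qquad\varepsilon_\ell\le1/26. \tag{17}$$

*Moments.* Let $h(z)=\cosh z-1-z^2/2$. This function increases with $|z|$, and $h(z/\sqrt2)\le h(z)/4$. We claim that $Eh(Z)\le1/4$ at every level. This holds for $\ell=0$. If it holds at level $\ell$, then $E\cosh(Z/\sqrt2)\le21/16$. Since $s_{\ell+1}\ge\sqrt2s_\ell$, at level $\ell+1$ we get

$$Eh(Z)\le\tfrac{27}{26}\big((\tfrac{21}{16})^2-\tfrac32\big)<\tfrac14 .$$

Consequently $E\cosh Z\le7/4$ and $EZ^4\le6$. By Cauchy–Schwarz and $z\coth z\le1+z^2/3$,

$$1\le E[Z\tanh Z]\,E[Z^3\coth Z]\le3E[Z\tanh Z].$$

By (17), the nondecreasing sequence $2^{-\ell}s_\ell^2$ grows by at least $2^{\ell/2}d_\ell/234$ at step $\ell$. It therefore tends to infinity.

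*Conditional means.* Under $\mu_p$, condition on everything outside the level-$\ell$ block containing $x$, where $\ell<p$. The block then has a law proportional to $e^{U(Z)}\mu_\ell$. Here $U(0)=0$, and $U$ is Lipschitz with constant at most

$$\sum_{i\ge\ell}2\varepsilon_i\frac{s_\ell}{s_i}=\frac{s_\ell}{13}\sum_{i\ge\ell}\frac{2^id_i}{s_i^2}\le\frac{2^\ell g_\ell}{13\,s_\ell}=:\lambda\le\frac12 .$$

Using $EZ=0$ and $z^2e^{|z|/2}\le32e^{-2}\cosh z$, we obtain

$$\frac{|E[Ze^{U(Z)}]|}{E[e^{U(Z)}]}\le\lambda e^\lambda E[Z^2e^{\lambda|Z|}]\le13\lambda .$$

The tilted law is invariant under exchanging the two halves of any sub-block, and these exchanges act transitively on the sites. So the conditional mean of $X_x$ is at most $2^{-\ell}s_\ell\cdot13\lambda=g_\ell$ in absolute value.

Now let $2^j\le r<2^{j+1}$. If $dj\ge p$, no site is at distance at least $r$ from $x$. Otherwise all such sites lie outside the block of level $dj$ containing $x$, and $g_{dj}\le\gamma(r)$. The case $r=0$ is trivial. □

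## A Technical inequalities

**Proposition 10.** (i) *For all real $x$,*

$$e^{x-x_+^2/2}\le1+x+x_-^2/2,\qquad e^{x-x^2/6}\le1+x+x^2/3 .$$

(ii) *For $m\ge0$ and $w\ge1$,*

$$w-\frac{\varphi(m)}{\varphi(wm)}\le2\varphi(m)(w-1).$$

*Proof.* (i) The first inequality combines $x-x^2/2\le\log(1+x)$ for $x\ge0$ with $e^x\le1+x+x^2/2$ for $x\le0$. The second is in Proposition 12 of [7], and is not affected by the gap noted after Theorem 1.

(ii) For $x>0$,

$$\frac1x\Big(1-\frac1{2\varphi(x)}\Big)=\frac{\sum_{j\ge0}x^j/(j+3)!}{\sum_{j\ge0}x^j/(j+2)!}.$$

This is the mean of $1/(j+3)$ under weights proportional to $x^j/(j+2)!$. Its derivative in $\log x$ is the covariance of $1/(j+3)$ and $j$, which is nonpositive. Hence

$$1-\frac1{2\varphi(wm)}\le w\Big(1-\frac1{2\varphi(m)}\Big),$$

and this also holds for $m=0$. Multiplying by $2\varphi(m)$ gives (ii). □
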